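\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ep}{\mathcal{E}}
\newcommand{\PE}{\mathcal{P}(\mathcal{E})}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\thh}{\widehat{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DReg}{\textnormal{D-Regret}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Analysis of Restarted UCB for\\ Non-stationary Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns linear bandits whose unknown parameter drifts over time.
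Zhao, Zhang, Jiang and Zhou proved that RestartUCB, which restarts LinUCB at fixed
intervals, has dynamic regret $\Ot(d^{7/8}T^{3/4}P_T^{1/4}+d\sqrt T)$, where $d$ is
the dimension, $T$ the horizon and $P_T$ the path-length of the parameter. We give a
short, self-contained proof for the same algorithm and inputs. The matrix lemma at
the center of earlier analyses is replaced by one Cauchy--Schwarz inequality between
scalar sequences, which also removes a factor $\sqrt d$ from the drift term. As a
separate consequence, we apply the same inequality to the average of the past arms
and show that RestartUCB, with only its period retuned, has regret
$\Ot(dT^{2/3}P_T^{1/3}+d\sqrt T)$. This rate is optimal in $T$ and $P_T$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In a bandit problem, a learner repeatedly picks an arm and sees the reward of that
arm only. In stochastic linear bandits the arms are vectors in $\R^d$, and the mean
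reward is the inner product of the arm with an unknown parameter. If the parameter is
constant, the optimistic algorithm LinUCB has regret $\Ot(d\sqrt T)$~\citep{APS11}.

The non-stationary model of \citet{CSZ19} has a parameter $\theta_t$ for each round.
A learner who plays $X_1,\dots,X_T$ from an arm set $\X$ is judged by its dynamic
regret, and the difficulty of an instance is measured by its path-length:
\[
  \DReg_T=\sum_{t=1}^T\max_{x\in\X}\ip{x-X_t}{\theta_t},
  \qquad P_T=\sum_{t=2}^T\norm{\theta_t-\theta_{t-1}}_2 .
\]
\citet{ZZJZ21} studied RestartUCB, which runs LinUCB afresh every $H$ rounds. Their
main result, Theorem~2 of their paper, states that with probability at least $1-1/T$,
\begin{equation}
  \label{eq:target}
  \DReg_T\le\Ot\big(\sqrt d\,H^{3/2}P_T+dT/\sqrt H\big).
\end{equation}
A suitable $H$ then gives $\Ot(d^{7/8}T^{3/4}P_T^{1/4}+d\sqrt T)$. The delicate part
of their proof follows each increment of $\theta_t$ through the least squares
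estimator, which requires the operator norm of a non-symmetric matrix. Several
earlier papers had bounded this norm incorrectly.

We show that this matrix need not be considered. Within an epoch, the drift changes
each reward by a small number, and Cauchy--Schwarz controls the joint effect of these
numbers. The resulting analysis has three features.
\begin{itemize}
  \item It adds one line of drift analysis to the stationary argument. It uses no
  exchange of sums over increments, no operator norm, no trace identity for the
  drift, and no separate estimate for the regularizer.
  \item It proves \eqref{eq:target} without the factor $\sqrt d$. The concentration
  and potential bounds are proved as well, and the only result quoted is Ville's
  inequality.
  \item It extends to the rate $T^{2/3}P_T^{1/3}$. \citet[Remark~3]{ZZJZ21} asked
  whether their suboptimal rate comes from the algorithm or from the analysis. It
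  comes from the analysis.
\end{itemize}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:results} states
the results. The whole proof of \eqref{eq:target} consists of
Sections~\ref{sec:pf-lemma} and~\ref{sec:pf-main} and the short
Appendix~\ref{app:tech}. Section~\ref{sec:revisit} compares it with existing proofs,
Section~\ref{sec:pf-opt} proves the extension, and Section~\ref{sec:conclusion}
concludes.

\section{Related Work}
\label{sec:related}
\citet{CSZ19} proved the lower bound $\Omega(d^{2/3}T^{2/3}P_T^{1/3})$ and proposed a
sliding-window version of LinUCB, and \citet{RVC19} proposed a weighted version.
\citet{TV20} and \citet{ZZJZ21} found a gap in the analysis of these methods and
repaired it, reaching the rate $d^{7/8}T^{3/4}P_T^{1/4}$. The simplest later treatment
that we know of is by \citet{WZZ23,WZZ26}. They streamline the weighted analysis and
improve $d^{7/8}$ to $d^{3/4}$ by tuning. Their drift bound still has one term for
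each increment, with the factor $\sqrt{d/\lambda}$, where $\lambda$ is the regularizer.

The rate $T^{2/3}P_T^{1/3}$ is known for other algorithms. \citet{WL21} use tests for
non-stationarity and do not need to know $P_T$. \citet[Remark~4]{CSZ22} restart an
adversarial bandit algorithm. \citet{HYZZ26} freeze the parameter at the start of each
epoch, regard the drift as misspecification, and restart an algorithm that adapts to
misspecification. We use the same freezing step. These results do not apply to
RestartUCB. Indeed, \citet{LSW20} show that LinUCB can fail under misspecification
when the arm sets change, and they enlarge its bonus to prevent this.

The tools in our proof of \eqref{eq:target} are known individually.
Inequality~\eqref{eq:cs} below is a form of the projection bound of
\citet[Lemma~8]{ZLKB20}. The Gaussian mixture, the optimism step and the potential
bound follow \citet{APS11}. The confidence radius that puts noise and regularizer under
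one square root appears in \citet{FRKP23} and \citet{KKMM25}. Our contribution is to
observe that these tools make the matrix lemma unnecessary, and to add the averaging
argument of Section~\ref{sec:pf-opt}, which to our knowledge is new.

\section{Our Results}
\label{sec:results}
We recall the model and the algorithm of \citet{ZZJZ21}, and then state the guarantees.

\subsection{Problem Setup}
\paragraph{Setting.} The arm set $\X\subset\R^d$ is compact, $T\ge2$, and
$\theta_1,\dots,\theta_T$ is an unknown fixed sequence. In round $t$ the learner plays
$X_t\in\X$ and observes $r_t=\ip{X_t}{\theta_t}+\eta_t$.

\paragraph{Assumptions.} There are constants $L,S,R>0$ such that $\norm{x}_2\le L$ on
$\X$, $\norm{\theta_t}_2\le S$ for all $t$, and
\begin{equation}
  \label{eq:subg}
  \E[\exp(a\eta_t-a^2R^2/2)\mid\F_{t-1}]\le1\qquad\text{for all }a\in\R,
\end{equation}
where $\F_{t-1}$ is generated by $X_1,\dots,X_t$ and $\eta_1,\dots,\eta_{t-1}$. We
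write $\norm{x}_V=\sqrt{x^\top Vx}$. The notation $\Ot$ hides logarithms of $T$ and
the dependence on $L,S,R$. Unless stated otherwise, it also treats $\lambda$ as a
constant.

\subsection{RestartUCB Algorithm}
The inputs are a period $H\in\{1,\dots,T\}$, a regularizer $\lambda>0$ and a confidence
level $\delta\in(0,1)$.

\paragraph{Restarted Strategy.} The horizon is cut into $\lceil T/H\rceil$ epochs of
length $H$, the last possibly shorter, and no data pass from one epoch to the next.
When discussing one epoch $\Ep$, we renumber its rounds $1,\dots,n$, where $n\le H$.
Thus $\theta_1$ is the first parameter of the epoch. We write $\DReg(\Ep)$ for the
regret incurred in the epoch, $\PE=\sum_{t=2}^n\norm{\theta_t-\theta_{t-1}}_2$ for its
path-length, and $\eps=L\,\PE$. Then
\begin{equation}
  \label{eq:eps}
  |\ip{x}{\theta_t-\theta_1}|\le\eps\qquad\text{for all }x\in\X\text{ and }t\le n.
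\end{equation}

\paragraph{Estimator.} Let $V_t=\lambda I+\sum_{s\le t}X_sX_s^\top$. The ridge estimate
used in round $t$ is $\thh_t=V_{t-1}^{-1}\sum_{s<t}r_sX_s$.

\paragraph{Upper Confidence Bounds.} Put $w_t(x)=\norm{x}_{V_{t-1}^{-1}}$ and
\[
  \gamma_t=d\log\Big(1+\frac{tL^2}{\lambda d}\Big),\qquad
  \rho_t=R\sqrt{2\log(1/\delta)+\gamma_{t-1}},\qquad
  \beta_t=\sqrt\lambda S+\rho_t .
\]
The arm $X_t$ maximizes $U_t(x)=\ip{x}{\thh_t}+\beta_tw_t(x)$ over $\X$. We abbreviate
$w_t=w_t(X_t)$, $\beta=\beta_{H+1}$ and $\Gamma=(1+L^2/\lambda)\gamma_H$.\footnote{The
pseudocode of \citet{ZZJZ21} opens each epoch with an arbitrary arm whose reward is not
used, and so has $\gamma_t$ in place of $\gamma_{t-1}$. Our proofs hold for any radii
between $\beta_t$ and $\beta$, and the extra rounds cost at most
$2LS\lceil T/H\rceil=\mathcal O(T/\sqrt H)$. All the $\Ot$ bounds therefore cover that
convention too.}
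The following estimate is the only probabilistic step.

\begin{lemma}
\label{lem:error}
In each epoch, with probability at least $1-\delta$, all $t\le n$ satisfy
\[
  \norm{\thh_t-\theta_1}_{V_{t-1}}\le\sqrt{\lambda S^2+\rho_t^2}+\eps\sqrt{t-1}
  \le\beta_t+\eps\sqrt{t-1}.
\]
\end{lemma}

\subsection{Theoretical Guarantees}
We bound the regret of one epoch first and that of the whole horizon second.

\begin{theorem}
\label{thm:epoch}
In each epoch, with probability at least $1-\delta$,
\[
  \DReg(\Ep)\le2LH\big(1+L\sqrt{H/\lambda}\big)\PE+2\beta\sqrt{H\Gamma}.
\]
\end{theorem}

\begin{theorem}[Main theorem]
\label{thm:main}
Let $\delta=1/(T\lceil T/H\rceil)$. With probability at least $1-1/T$,
\begin{equation}
  \label{eq:main}
  \DReg_T\le2LH\big(1+L\sqrt{H/\lambda}\big)P_T+4\beta T\sqrt{\Gamma/H}
  =\Ot\big(H^{3/2}P_T+dT/\sqrt H\big).
\end{equation}
In particular, \eqref{eq:target} holds. With
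$H=\min\{\lfloor d^{1/4}\sqrt{T/P_T}\rfloor,T\}$, replaced by $1$ if it equals $0$,
\[
  \DReg_T\le
  \begin{cases}
    \Ot\big(d^{7/8}T^{3/4}P_T^{1/4}\big)&\text{if }P_T\ge\sqrt d/T,\\[1mm]
    \Ot\big(d\sqrt T\big)&\text{if }P_T<\sqrt d/T.
  \end{cases}
\]
\end{theorem}

\subsection{Attaining the Optimal Rate}
The proofs of Theorems~\ref{thm:epoch} and~\ref{thm:main} also work for arm sets that
change between rounds. The next result uses the fact that $\X$ is fixed, as it is in
\citet{ZZJZ21}. It is not needed for the main theorem.

\begin{theorem}
\label{thm:opt}
Let $\delta=1/(T\lceil T/H\rceil)$. With probability at least $1-1/T$,
\[
  \DReg_T\le\Ot\big(dHP_T+dT/\sqrt H\big).
\]
A period chosen in terms of $P_T$ gives $\Ot(dT^{2/3}P_T^{1/3}+d\sqrt T)$. With the
inputs $\lambda=d$ and $\delta=e^{-d}/T^2$ instead, these bounds become
$\Ot(\sqrt d\,HP_T+dT/\sqrt H)$ and $\Ot(d^{5/6}T^{2/3}P_T^{1/3}+d\sqrt T)$.
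\end{theorem}

\begin{remark}
The last rate is the one that \citet{HYZZ26} obtain in expectation, for changing arm
sets, by aggregating several base learners. A factor $d^{1/6}$ separates it from the
lower bound.
\end{remark}

\section{Analysis}
\label{sec:analysis}

\subsection{Proof of Lemma~\ref{lem:error}}
\label{sec:pf-lemma}
\begin{proof}
For every $u\in\R^d$ we have $\sum_{s<t}\ip{X_s}{u}^2\le\norm{u}_{V_{t-1}}^2$, so
Cauchy--Schwarz gives
\begin{equation}
  \label{eq:cs}
  \sum_{s<t}|\ip{X_s}{u}|\le\sqrt{t-1}\,\norm{u}_{V_{t-1}}.
\end{equation}
Take $u=\thh_t-\theta_1$, and let $b_s=\ip{X_s}{\theta_s-\theta_1}$ and
$Z_t=\sum_{s\le t}\eta_sX_s-\lambda\theta_1$. The definition of $\thh_t$ reads
$V_{t-1}u=Z_{t-1}+\sum_{s<t}b_sX_s$. Taking the inner product with $u$, and using
$|b_s|\le\eps$ and \eqref{eq:cs}, we get
\begin{equation}
  \label{eq:pair}
  \norm{u}_{V_{t-1}}^2\le
  \big(\norm{Z_{t-1}}_{V_{t-1}^{-1}}+\eps\sqrt{t-1}\big)\norm{u}_{V_{t-1}}.
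\end{equation}
This disposes of the drift. To bound $Z_t$, consider the Gaussian integral
\[
  M_t=\int_{\R^d}\exp\Big(\frac{2\ip{v}{Z_t}-\norm{v}_{V_t}^2}{2R^2}\Big)\,dv
  =\frac{(2\pi R^2)^{d/2}}{\sqrt{\det V_t}}
   \exp\Big(\frac{\norm{Z_t}_{V_t^{-1}}^2}{2R^2}\Big).
\]
Round $t$ multiplies the integrand by $\exp(a\eta_t-a^2R^2/2)$, where
$a=\ip{v}{X_t}/R^2$ is $\F_{t-1}$-measurable. By \eqref{eq:subg} and Tonelli's theorem,
$M_t$ is a nonnegative supermartingale. By Ville's inequality (Lemma~\ref{lem:ville}),
with probability at least $1-\delta$ we have $M_t\le M_0/\delta$ for all $0\le t\le n$.
Take logarithms, and use $\norm{Z_0}_{V_0^{-1}}^2=\lambda\norm{\theta_1}_2^2$ and
Lemma~\ref{lem:potential}:
\[
  \norm{Z_t}_{V_t^{-1}}^2
  \le\lambda S^2+R^2\Big(2\log\frac1\delta+\log\frac{\det V_t}{\det V_0}\Big)
  \le\lambda S^2+\rho_{t+1}^2 .
\]
Substituting this bound at time $t-1$ into \eqref{eq:pair} proves the lemma.
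\end{proof}

\subsection{Proof of Theorems~\ref{thm:epoch} and~\ref{thm:main}}
\label{sec:pf-main}
\begin{proof}[Proof of Theorem~\ref{thm:epoch}]
Suppose that $\norm{\thh_t-\theta_1}_{V_{t-1}}\le\beta_t+c$ and $U_t(x)\le U_t(X_t)$.
Cauchy--Schwarz gives $\ip{x}{\theta_1}\le U_t(x)+c\,w_t(x)$ and
$U_t(X_t)\le\ip{X_t}{\theta_1}+(2\beta_t+c)w_t$. Hence
\begin{equation}
  \label{eq:optimism}
  \ip{x-X_t}{\theta_1}\le2\beta w_t+c\,\big(w_t+w_t(x)\big).
\end{equation}
On the event of Lemma~\ref{lem:error}, this holds for every $x\in\X$ with
$c=\eps\sqrt H$. Both widths in the last term are at most $L/\sqrt\lambda$, because
$V_{t-1}\succeq\lambda I$. By \eqref{eq:eps}, replacing $\theta_1$ by $\theta_t$ costs
at most $2\eps$, so
\[
  \max_{x\in\X}\ip{x-X_t}{\theta_t}\le2\beta w_t+2\eps\big(1+L\sqrt{H/\lambda}\big).
\]
Sum over $t\le n$, and note that $\sum_tw_t\le\sqrt{H\Gamma}$ by Cauchy--Schwarz and
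Lemma~\ref{lem:potential}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $1-1/T$, Theorem~\ref{thm:epoch} holds in all
$\lceil T/H\rceil\le2T/H$ epochs. Their path-lengths add up to at most $P_T$. Since
$\beta=\Ot(\sqrt d)$ and $\Gamma=\Ot(d)$, summing gives \eqref{eq:main}, and hence
\eqref{eq:target}.

The two terms of \eqref{eq:target} are equal when $H$ is $h=d^{1/4}\sqrt{T/P_T}$. If
$h\ge1$, the chosen period satisfies $\frac12\min\{h,T\}\le H\le h$, so the regret is
$\Ot(dT/\sqrt{\min\{h,T\}})$. This is the stated bound, because $h\le T$ exactly when
$P_T\ge\sqrt d/T$. If $h<1$, then $P_T>T$ and the trivial bound $2LST$ suffices.
\end{proof}

\subsection{Revisiting Existing Results}
\label{sec:revisit}
The proof of the main theorem is now complete, and we can say what has been removed.
The key lemma of \citet[Lemma~2]{ZZJZ21} is
\[
  \Big\lVert V_{t-1}^{-1}\sum_{s<t}X_sX_s^\top(\theta_s-\theta_t)\Big\rVert_2
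  \le L\sqrt{dH/\lambda}\,\sum_{p<t}\norm{\theta_p-\theta_{p+1}}_2 .
\]
Window and weighted versions of it underlie the analyses of \citet{TV20} and
\citet{WZZ23,WZZ26}. Its proof has five steps:
\begin{enumerate}
  \item expand $\theta_s-\theta_t$ into increments;
  \item exchange the two sums;
  \item express the operator norm of $V_{t-1}^{-1}\sum_{s\le p}X_sX_s^\top$ through a
  bilinear form;
  \item bound that form in terms of $\sum_s\norm{X_s}_{V_{t-1}^{-1}}^2$;
  \item bound this sum by $d$ with a trace computation.
\end{enumerate}
Steps 1--3 disappear because we treat the drift as the scalars $b_s$. Steps 4 and~5
reduce to \eqref{eq:cs} because we test against the single vector $u$ instead of
bounding each $X_s$ separately. This is also why $\sqrt d$ disappears. The regularizer
needs no estimate of its own, since it is the initial value of $Z_t$. The only price
is the lower-order term $2LH\,\PE$. What remains is the stationary analysis of LinUCB,
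whose regret bound is the case $P_T=0$ of the theorem.

\citet[Theorem~4]{ZZJZ21} also show that the operator norm in step~3 can be of order
$\sqrt H$. This does not conflict with Theorem~\ref{thm:opt}. Once the drift is large
enough to matter, the next proof evaluates the estimation error only at the current
arm and at the average of the past arms.

\subsection{Proof of Theorem~\ref{thm:opt}}
\label{sec:pf-opt}
\begin{proof}
Fix an epoch and work on the event of Lemma~\ref{lem:error}. Let $x^\circ\in\X$ be
optimal for $\theta_1$, and put
\[
  \bar X_t=\frac1t\sum_{s\le t}X_s,\qquad A_t=\ip{x^\circ-\bar X_t}{\theta_1}.
\]
By \eqref{eq:eps}, $\DReg(\Ep)\le n(A_n+2\eps)$. We show that the average regret $A_t$
becomes small in the early rounds and can grow only slowly afterwards.

\emph{Early rounds.} Let
$\sigma=\frac12\min\{\sqrt\lambda S,\,R\sqrt{2\log(1/\delta)}\}$. For $a\ge b\ge0$ we
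have $\sqrt{a^2+b^2}\le a+b/2$. Therefore
$\sqrt{\lambda S^2+\rho_t^2}\le\beta_t-\sigma$. Let $m$ be the largest
$t\in\{1,\dots,n\}$ with $\eps\sqrt{t-1}\le\sigma$. Either $m=n$ or
$\eps\sqrt m>\sigma$, so
\begin{equation}
  \label{eq:m}
  1/\sqrt m\le1/\sqrt n+\eps/\sigma .
\end{equation}
For $t\le m$, Lemma~\ref{lem:error} allows $c=0$ in \eqref{eq:optimism}. Taking
$x=x^\circ$ and summing gives $A_m\le2\beta\sqrt{\Gamma/m}$.

\emph{Later rounds.} Let $m<t\le n$. The function $U_t$ is convex and every past arm is
still available, so $U_t(\bar X_{t-1})\le U_t(X_t)$. By \eqref{eq:cs},
$|\ip{\bar X_{t-1}}{u}|\le\norm{u}_{V_{t-1}}/\sqrt{t-1}$ for all $u$, which means that
$w_t(\bar X_{t-1})\le1/\sqrt{t-1}$. We may thus apply \eqref{eq:optimism} with
$x=\bar X_{t-1}$ and $c=\eps\sqrt{t-1}$ to get
\[
  A_t-A_{t-1}=\frac{\ip{\bar X_{t-1}-X_t}{\theta_1}}{t}
  \le\frac{2\beta w_t}{t}+\frac{\eps w_t}{\sqrt t}+\frac{\eps}{t}.
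\]
Sum over $m<t\le n$ by Cauchy--Schwarz, using $\sum w_t^2\le\Gamma$,
$\sum t^{-2}\le1/m$ and $\sum t^{-1}\le\log H$. Adding the bound on $A_m$ gives
\[
  A_n\le4\beta\sqrt{\Gamma/m}+\eps\big(\sqrt{\Gamma\log H}+\log H\big).
\]
With \eqref{eq:m}, this yields
\[
  \DReg(\Ep)\le CLH\,\PE+4\beta\sqrt{H\Gamma},\qquad
  C=\frac{4\beta\sqrt\Gamma}{\sigma}+\sqrt{\Gamma\log H}+\log H+2 .
\]

\emph{Summing and tuning.} For either choice of inputs, a union bound over the epochs
gives $\DReg_T\le CLHP_T+8\beta T\sqrt{\Gamma/H}$ with probability at least $1-1/T$,
and $\beta\sqrt\Gamma=\Ot(d)$. For the first choice, $\sigma$ is bounded below by a
positive constant, so $C=\Ot(d)$, and we set $h=(T/P_T)^{2/3}$. For the second,
$\sigma\ge\frac12\min\{S,R\}\sqrt d$, so $C=\Ot(\sqrt d)$, and we set
$h=d^{1/3}(T/P_T)^{2/3}$. In both cases $h$ balances the two terms. If $h\ge1$, the
period $H=\min\{\lfloor h\rfloor,T\}$ gives regret $\Ot(dT/\sqrt{\min\{h,T\}})$, as
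claimed. If $h<1$, then $P_T>T$ and the trivial bound $2LST$ suffices.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
The regret bound of \citet{ZZJZ21} follows from the stationary analysis of LinUCB and
one further use of Cauchy--Schwarz. On a fixed arm set, the same inequality shows that
RestartUCB is optimal in $T$ and $P_T$ up to logarithms. The tuned bounds assume that
$P_T$ is known, as the original theorem does, and we have not revisited the separate
bandits-over-bandits construction that removes this assumption. We leave open the
remaining factor $d^{1/6}$, and whether the averaging argument extends to sliding
windows and weights.

\begin{thebibliography}{99}
\small

\bibitem[Abbasi-Yadkori et~al.(2011)]{APS11}
Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits. In \emph{NIPS}, 2011.

\bibitem[Cheung et~al.(2019)]{CSZ19}
W.~C. Cheung, D.~Simchi-Levi and R.~Zhu.
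Learning to optimize under non-stationarity. In \emph{AISTATS}, 2019.

\bibitem[Cheung et~al.(2022)]{CSZ22}
W.~C. Cheung, D.~Simchi-Levi and R.~Zhu.
Hedging the drift: Learning to optimize under nonstationarity.
\emph{Management Science}, 68(3), 2022.

\bibitem[Flynn et~al.(2023)]{FRKP23}
H.~Flynn, D.~Reeb, M.~Kandemir and J.~Peters.
Improved algorithms for stochastic linear bandits using tail bounds for martingale
mixtures. In \emph{NeurIPS}, 2023. arXiv:2309.14298.

\bibitem[Hu et~al.(2026)]{HYZZ26}
Z.~Hu, Y.~Yao, J.~Zhang and Z.~Zhou.
Dynamic regret for non-stationary linear bandits via misspecification reductions.
arXiv:2607.02891, 2026.

\bibitem[Kirschner et~al.(2025)]{KKMM25}
J.~Kirschner, A.~Krause, M.~Meziu and M.~Mutn\'y.
Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.

\bibitem[Lattimore et~al.(2020)]{LSW20}
T.~Lattimore, C.~Szepesv\'ari and G.~Weisz.
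Learning with good feature representations in bandits and in RL with a generative
model. In \emph{ICML}, 2020. arXiv:1911.07676.

\bibitem[Russac et~al.(2019)]{RVC19}
Y.~Russac, C.~Vernade and O.~Capp\'e.
Weighted linear bandits for non-stationary environments. In \emph{NeurIPS}, 2019.
arXiv:1909.09146.

\bibitem[Touati and Vincent(2020)]{TV20}
A.~Touati and P.~Vincent.
Efficient learning in non-stationary linear Markov decision processes.
arXiv:2010.12870, 2020.

\bibitem[Ville(1939)]{Ville39}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem[Wang et~al.(2023)]{WZZ23}
J.~Wang, P.~Zhao and Z.-H. Zhou.
Revisiting weighted strategy for non-stationary parametric bandits.
In \emph{AISTATS}, 2023. arXiv:2303.02691.

\bibitem[Wang et~al.(2026)]{WZZ26}
J.~Wang, P.~Zhao and Z.-H. Zhou.
Revisiting weighted strategy for non-stationary parametric bandits and MDPs.
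arXiv:2601.01069, 2026.

\bibitem[Wei and Luo(2021)]{WL21}
C.-Y. Wei and H.~Luo.
Non-stationary reinforcement learning without prior knowledge: An optimal black-box
approach. In \emph{COLT}, 2021.

\bibitem[Zanette et~al.(2020)]{ZLKB20}
A.~Zanette, A.~Lazaric, M.~Kochenderfer and E.~Brunskill.
Learning near optimal policies with low inherent Bellman error. In \emph{ICML}, 2020.

\bibitem[Zhao et~al.(2021)]{ZZJZ21}
P.~Zhao, L.~Zhang, Y.~Jiang and Z.-H. Zhou.
A simple approach for non-stationary linear bandits. arXiv:2103.05324, 2021.
Corrected version of the AISTATS 2020 paper.

\end{thebibliography}

\appendix
\section{Technical Lemmas}
\label{app:tech}
Both facts below are classical, and neither involves the drift.

\begin{lemma}[\citealp{Ville39}]
\label{lem:ville}
Let $(M_t)_{t\ge0}$ be a nonnegative supermartingale whose initial value $M_0$ is a
positive constant, and let $\delta\in(0,1)$. Then
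$\Pr[M_t>M_0/\delta\text{ for some }t]\le\delta$.
\end{lemma}

\begin{lemma}[Elliptical potential]
\label{lem:potential}
For $t\le n$ we have $\log(\det V_t/\det V_0)\le\gamma_t$ and
$\sum_{s\le t}w_s^2\le\Gamma$.
\end{lemma}
\begin{proof}
The eigenvalues of $V_t$ sum to at most $\lambda d+tL^2$, so the first claim is the
AM--GM inequality. A rank-one update gives $\det V_s=(1+w_s^2)\det V_{s-1}$, and hence
$\sum_{s\le t}\log(1+w_s^2)\le\gamma_H$. The second claim follows because
$w_s^2\le L^2/\lambda$ and $z\le(1+z)\log(1+z)$ for $z\ge0$.
\end{proof}

\end{document}
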